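\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfeps}{\boldsymbol{\epsilon}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Preconditioned Sharpness-Aware Minimization:\\
Convergence by Completing One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many variants of sharpness-aware minimization (SAM) are covered by one
nonconvex convergence theorem, which Zhang, Li, and Giannakis established for
preconditioned SAM (preSAM). Existing stochastic analyses meet the perturbed
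gradient twice in the descent inequality, and estimate each occurrence
separately. This work completes the square first. The perturbed gradient then
occurs once, and one use of convexity removes it before any expectation is
taken. The resulting proof has no auxiliary lemmas, and yields the full
theorem with absolute constants. As a by-product, the same square bounds the
price of perturbation with an optimal coefficient for every step size below
$2/L$.
\end{abstract}

\section{Introduction}
Sharpness-aware minimization (SAM) trains a neural network with gradients
taken at an adversarially perturbed model~\cite{foret}. Its success has
prompted many rules for choosing the perturbation, among them
ASAM~\cite{kwon}, FisherSAM~\cite{kim}, and VaSSO~\cite{vasso}. Zhang, Li, and
Giannakis~\cite{presam} cast these rules as instances of preconditioned SAM
(preSAM). Their main theorem shows that preSAM retains the
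$\mathcal{O}(1/\sqrt{T})$ rate of stochastic gradient descent
(SGD)~\cite{ghadimi}.

The obstacle in proving such a result is that the perturbation depends on the
minibatch used for the update, so the perturbed gradient is biased. The proof
in~\cite{presam}, like the one in~\cite{vasso}, spends one lemma on its
correlation with the true gradient and another on its second moment. The
shortest argument known to us that carries over to preSAM is that of M\"uller
et al.~\cite[App.~C]{mueller}. It regroups the descent inequality, and then
bounds a squared distance and an inner product separately. One may also follow
the analysis of biased SGD~\cite{ajalloeian}, after estimating both the bias
and the variance of the perturbed gradient. Each route thus takes two
estimates; see Table~\ref{tab.summary}. With exact gradients a single estimate
is known to suffice~\cite[Lemma~1]{adly}, but that argument does not address
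minibatch noise.

\begin{table}[t]
\caption{How each analysis treats the perturbed stochastic gradient}
\label{tab.summary}
\centering
\begin{tabular}{ll}
\toprule
Analysis & Estimates required \\
\midrule
Zhang et al.~\cite{presam} & inner product; second moment \\
M\"uller et al.~\cite{mueller} & inner product; squared distance \\
Biased SGD~\cite{ajalloeian} & bias; variance \\
\textbf{This work} & one pathwise convexity step \\
\bottomrule
\end{tabular}
\end{table}

The present work shows that a single estimate suffices in the stochastic case
too. Its tools are classical. Completing the square in the descent inequality
underlies the textbook treatment of gradient descent~\cite{nesterov}. The
convexity step is Young's inequality with its weight matched to a contraction
factor, a device familiar from error feedback~\cite{stich}. What is offered
here is their use in this order, which has three consequences.
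\begin{itemize}
\item The main theorem of~\cite{presam} follows from two consecutive
inequalities, one expectation, and a telescoping sum.
\item The constants are absolute over the entire stated range of step sizes,
endpoint included.
\item The root-mean-square gradient of preSAM exceeds the classical SGD bound
by at most a multiple of the perturbation radius, and the best multiple is
identified.
\end{itemize}

\textbf{Notation}. Vectors and matrices are set in bold. The symbol
$\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a
matrix, while $\langle\cdot,\cdot\rangle$ is the Euclidean inner product.

\section{PreSAM Recap}
Consider a differentiable, possibly nonconvex loss $f:\real^d\to\real$, and a
fixed initial model $\bfx_0$. Iteration $t=0,\dots,T-1$ draws a fresh
minibatch, whose stochastic gradient is the map $\bfg_t(\cdot)$. Given a step
size $\eta>0$, a radius $\rho\ge0$, and preconditioners
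$\bfC_t,\bfD_t\in\real^{d\times d}$ with $\bfD_t$ invertible, preSAM computes
\begin{subequations}\label{eq.alg}
\begin{align}
\bfeps_t &= \rho\,
\frac{\bfD_t^{-2}\bfC_t\bfg_t(\bfx_t)}{\|\bfD_t^{-1}\bfC_t\bfg_t(\bfx_t)\|}
\label{eq.eps}\\
\bfx_{t+1} &= \bfx_t-\eta\,\bfg_t(\bfx_t+\bfeps_t) \label{eq.update}
\end{align}
\end{subequations}
with $\bfeps_t=\mathbf{0}$ if $\bfC_t\bfg_t(\bfx_t)=\mathbf{0}$. Both
preconditioners may depend on the past and on the current minibatch. Identity
preconditioners give SAM, and $\rho=0$ gives SGD.

\section{Convergence via one square}
This section states the theorem and explains why its proof can be shortened.
Complete proofs appear in the Appendix.

\subsection{Unified convergence}
The three assumptions are those of~\cite{presam}.

\begin{assumption}\label{as.1}
Some $f^*\in\real$ satisfies $f\ge f^*$ on $\real^d$.
\end{assumption}
\begin{assumption}\label{as.2}
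For some $L>0$, each realization of $\bfg_t$ obeys
$\|\bfg_t(\bfx)-\bfg_t(\bfy)\|\le L\|\bfx-\bfy\|$ for all $\bfx,\bfy$.
\end{assumption}
\begin{assumption}\label{as.3}
At any point $\bfx$ chosen before minibatch $t$ is drawn,
$\E[\bfg_t(\bfx)\,|\,\bfx]=\nabla f(\bfx)$ and
$\E[\|\bfg_t(\bfx)-\nabla f(\bfx)\|^2\,|\,\bfx]\le\sigma^2$.
\end{assumption}

Throughout, let $\Delta:=f(\bfx_0)-f^*$ and
\begin{equation*}
G:=\bigg(\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bfx_t)\|^2\bigg)^{1/2}.
\end{equation*}
The next result is~\cite[Thm.~1]{presam}, with numerical constants in place of
$\mathcal{O}(\cdot)$.

\begin{theorem}[Unified convergence]\label{thm.main}
Under As.~\ref{as.1}--\ref{as.3}, run~\eqref{eq.alg} with
$\eta=\frac{\eta_0}{\sqrt T}\le\frac{2}{3L}$, $\rho=\frac{\rho_0}{\sqrt T}$,
and $\|\bfD_t^{-1}\|\le D_0$ for all $t$. Then
\begin{gather}
G^2\le\frac{2\Delta}{\eta_0\sqrt T}
+\frac{2L\rho_0^2D_0^2}{3\eta_0\sqrt T}
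+\frac{3L\eta_0\sigma^2}{\sqrt T}, \label{eq.first}\\
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bfx_t+\bfeps_t)\|^2
\le 2G^2+\frac{2L^2\rho_0^2D_0^2}{T}. \label{eq.second}
\end{gather}
\end{theorem}

\subsection{What the square saves}
\textbf{One occurrence of the perturbation.} Put $q:=L\eta$. Once the square is
completed, the linear and quadratic terms of the descent inequality merge into
\begin{equation*}
\|\nabla f(\bfx_t)-q\,\bfg_t(\bfx_t+\bfeps_t)\|^2 .
\end{equation*}
For SGD, the conditional mean of this square is at most
$(1-q)^2\|\nabla f(\bfx_t)\|^2+q^2\sigma^2$. One of the two factors $1-q$ is
spent on deleting $\bfeps_t$ by convexity, and the other provides descent.

\textbf{No statistics of the perturbed gradient.} The deletion holds for every
minibatch, so the dependence between $\bfeps_t$ and $\bfg_t$ never has to be
examined. Neither lemma of~\cite{presam} is needed, even implicitly, since no
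bound is derived on the correlation or the second moment of
$\bfg_t(\bfx_t+\bfeps_t)$. Those lemmas together use Cauchy--Schwarz, two
Young inequalities, two Lipschitz estimates, and two expectation computations.
The present argument drops the first and uses each of the others once. It is
the proof for SGD with one inequality inserted.

\textbf{No loss at the endpoint.} The proof actually gives
\begin{equation}\label{eq.general}
G^2\le\frac{2\Delta}{\eta T}+L^2\rho^2D_0^2+\frac{L\eta\sigma^2}{1-L\eta}
\end{equation}
for all $\eta<1/L$ and $\rho\ge0$. With the parameters of
Thm.~\ref{thm.main}, the radius therefore contributes only
$\mathcal{O}(1/T)$. The final estimate in~\cite{presam} has the factor
$1-3L\eta/2$ in front of $G^2$. This is harmless as $T\to\infty$ with $\eta_0$
fixed, but leaves no bound at $\eta=2/(3L)$. A bound of the same order
as~\eqref{eq.general} was already obtained in~\cite[App.~C]{mueller} for a
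particular SAM variant, so the gain over that work is the shorter derivation.

\section{A sharp comparison with SGD}
This section records a by-product, on which Thm.~\ref{thm.main} does not
depend. For $\eta<2/L$, SGD is known to satisfy $G\le S$~\cite{ghadimi}, where
\begin{equation*}
S:=\bigg(\frac{2\Delta/(\eta T)+L\eta\sigma^2}{2-L\eta}\bigg)^{1/2}.
\end{equation*}
Treating the same square with the triangle inequality extends this bound to
preSAM.

\begin{theorem}[Price of perturbation]\label{thm.sharp}
Under As.~\ref{as.1}--\ref{as.3}, run~\eqref{eq.alg} with $0<\eta<2/L$,
$\rho\ge0$, and $\|\bfD_t^{-1}\|\le D_0$ for all $t$. Then
\begin{equation}\label{eq.sharp}
G\le S+\max\Big\{1,\frac{L\eta}{2-L\eta}\Big\}\,L\rho D_0 .
\end{equation}
For each such $\eta$, the coefficient of $L\rho D_0$ cannot be lowered.
\end{theorem}

Si and Yun~\cite{si} showed earlier that a residual gradient of order $L\rho$
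is unavoidable for SAM with a constant radius. For $\eta>1/L$, the example
attaining the coefficient in~\eqref{eq.sharp} is the known two-cycle of SAM on
a quadratic~\cite{bartlett}; see also~\cite[Prop.~2.1]{oikonomou}.

\section{Conclusions}
Completing the square in the descent inequality lets a single convexity step
reduce the analysis of preSAM to that of SGD. The preconditioners enter only
through a bound on $\|\bfeps_t\|$, so the proof applies unchanged to any
bounded perturbation rule.

\begin{thebibliography}{99}
\bibitem{foret}
P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur, ``Sharpness-aware
minimization for efficiently improving generalization,'' in \emph{Proc. ICLR},
2021.
\bibitem{kwon}
J.~Kwon, J.~Kim, H.~Park, and I.~K. Choi, ``ASAM: Adaptive sharpness-aware
minimization for scale-invariant learning of deep neural networks,'' in
\emph{Proc. ICML}, 2021.
\bibitem{kim}
M.~Kim, D.~Li, S.~X. Hu, and T.~Hospedales, ``Fisher SAM: Information geometry
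and sharpness aware minimisation,'' in \emph{Proc. ICML}, 2022.
\bibitem{vasso}
B.~Li and G.~B. Giannakis, ``Enhancing sharpness-aware optimization through
variance suppression,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{presam}
Y.~Zhang, B.~Li, and G.~B. Giannakis, ``Preconditioned sharpness-aware
minimization: Unifying analysis and a novel learning algorithm,''
arXiv:2501.06603, 2025.
\bibitem{ghadimi}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for
nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol.~23, no.~4,
pp.~2341--2368, 2013.
\bibitem{mueller}
M.~M\"uller, T.~Vlaar, D.~Rolnick, and M.~Hein, ``Normalization layers are all
that sharpness-aware minimization needs,'' in \emph{Proc. NeurIPS}, 2023,
arXiv:2306.04226.
\bibitem{ajalloeian}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased
gradients,'' arXiv:2008.00051, 2020.
\bibitem{adly}
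S.~Adly and B.~K. Le, ``Stationarity floors and vanishing perturbations in
sharpness-aware minimization,'' arXiv:2608.06692, 2026.
\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic
Course}. Kluwer, 2004.
\bibitem{stich}
S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi, ``Sparsified SGD with memory,''
in \emph{Proc. NeurIPS}, 2018.
\bibitem{si}
D.~Si and C.~Yun, ``Practical sharpness-aware minimization cannot converge all
the way to optima,'' in \emph{Proc. NeurIPS}, 2023, arXiv:2306.09850.
\bibitem{bartlett}
P.~L. Bartlett, P.~M. Long, and O.~Bousquet, ``The dynamics of sharpness-aware
minimization: Bouncing across ravines and drifting towards wide minima,''
\emph{J. Mach. Learn. Res.}, vol.~24, 2023.
\bibitem{oikonomou}
D.~Oikonomou and N.~Loizou, ``Curvature-scaled sharpness-aware minimization:
Convergence beyond smoothness,'' arXiv:2610.29192, 2026.
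\end{thebibliography}

\appendices

\section{Missing proofs}
Abbreviate $\bfu_t:=\nabla f(\bfx_t)$, $q:=L\eta$, and $r:=\rho D_0$.
By~\eqref{eq.eps}, $\bfeps_t$ is either zero or $\rho\bfD_t^{-1}$ times a unit
vector, so $\|\bfeps_t\|\le r$.

Being a mean of $L$-Lipschitz maps, $\nabla f$ is $L$-Lipschitz. Hence $f$
obeys the descent inequality
$f(\bfy)\le f(\bfx)+\langle\nabla f(\bfx),\bfy-\bfx\rangle
+\frac L2\|\bfy-\bfx\|^2$ for all $\bfx,\bfy$~\cite[Lemma~1.2.3]{nesterov}.
Multiplied by $2L$, it reads
\begin{equation}\label{eq.square}
\|\nabla f(\bfx)\|^2+2L[f(\bfy)-f(\bfx)]
\le\|\nabla f(\bfx)+L(\bfy-\bfx)\|^2 .
\end{equation}
All expectations below are finite.\footnote{The gradient $\nabla f$ grows at
most linearly, and $|f|$ at most quadratically. Since
$\|\bfx_{t+1}-\bfx_t\|\le\eta(\|\bfu_t\|+\|\bfg_t(\bfx_t)-\bfu_t\|+Lr)$,
As.~\ref{as.3} and induction give $\E\|\bfx_t\|^2<\infty$.}

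\subsection{Proof of Theorem~\ref{thm.main}}
\begin{proof}
For $0<q<1$, convexity of $\|\cdot\|^2$ at the points $\bfa/(1-q)$ and $\bfb$
gives $\|\bfa+q\bfb\|^2\le\|\bfa\|^2/(1-q)+q\|\bfb\|^2$. Therefore
\begin{align}
&\|\bfu_t\|^2+2L[f(\bfx_{t+1})-f(\bfx_t)] \nonumber\\
&\qquad\overset{(a)}{\le}\|\bfu_t-q\,\bfg_t(\bfx_t+\bfeps_t)\|^2 \nonumber\\
&\qquad\overset{(b)}{\le}\frac{\|\bfu_t-q\,\bfg_t(\bfx_t)\|^2}{1-q}+qL^2r^2
\label{eq.chain}
\end{align}
where $(a)$ is~\eqref{eq.square}, and $(b)$ takes
$\bfb=\bfg_t(\bfx_t)-\bfg_t(\bfx_t+\bfeps_t)$, whose norm is at most $Lr$ by
As.~\ref{as.2}.

Given $\bfx_t$, the vector $\bfu_t-q\,\bfg_t(\bfx_t)$ has mean $(1-q)\bfu_t$
and variance at most $q^2\sigma^2$ by As.~\ref{as.3}, so
\begin{equation}\label{eq.moment}
\E\|\bfu_t-q\,\bfg_t(\bfx_t)\|^2\le(1-q)^2\,\E\|\bfu_t\|^2+q^2\sigma^2 .
\end{equation}
Take expectations in~\eqref{eq.chain}, subtract $(1-q)\E\|\bfu_t\|^2$, and
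divide by $q$ to obtain
\begin{equation*}
\E\|\bfu_t\|^2\le\frac2\eta\,\E[f(\bfx_t)-f(\bfx_{t+1})]
+L^2r^2+\frac{q\sigma^2}{1-q}.
\end{equation*}
Averaging over $t$ and using $f(\bfx_T)\ge f^*$ yields~\eqref{eq.general}.
This implies~\eqref{eq.first}, because $q\le\frac23$ gives
$L^2\le\frac{2L}{3\eta}$ and $\frac1{1-q}\le3$.

Lastly,
$\|\nabla f(\bfx_t+\bfeps_t)\|^2\le(\|\bfu_t\|+Lr)^2\le2\|\bfu_t\|^2+2L^2r^2$,
whose expectation averaged over $t$ is~\eqref{eq.second}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.sharp}}
\begin{proof}
Let $\kappa:=|1-q|<1$, and note that
$(1-\kappa^2)S^2=2L\Delta/T+q^2\sigma^2$. Step $(a)$ of~\eqref{eq.chain} and
the bound~\eqref{eq.moment} hold for every $q>0$. Equip random sequences with
the norm $(\frac1T\sum_t\E\|\cdot\|^2)^{1/2}$. By~\eqref{eq.moment},
As.~\ref{as.2}, and the triangle inequality, the sequence
$\bfu_t-q\,\bfg_t(\bfx_t+\bfeps_t)$ has norm at most $A+qLr$, where
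$A:=(\kappa^2G^2+q^2\sigma^2)^{1/2}$. Averaging the expectation of $(a)$ over
$t$ thus gives
\begin{align*}
G&\le\sqrt{2L\Delta/T+(A+qLr)^2}\\
&\le\sqrt{2L\Delta/T+A^2}+qLr\\
&=\sqrt{(1-\kappa^2)S^2+\kappa^2G^2}+qLr\\
&\le S+\kappa|G-S|+qLr .
\end{align*}
The second and fourth lines are triangle inequalities in $\real^2$. The fourth
compares $(\sqrt{1-\kappa^2}\,S,\kappa G)$ with
$(\sqrt{1-\kappa^2}\,S,\kappa S)$, which has length $S$. Hence either $G\le S$
or $G-S\le qLr/(1-\kappa)$. Since $q/(1-\kappa)=\max\{1,q/(2-q)\}$, this
proves~\eqref{eq.sharp}.

For optimality, let $d=1$, $f(x)=Lx^2/2$, $f^*=0$, $g_t=f'$, $\sigma=0$, and
$r>0$. Take $\bfD_t=1/D_0$ and $\bfC_t=c\in\{-1,1\}$, so that
$x_{t+1}=x_t-q(x_t+cr\operatorname{sign}x_t)$. If $q\le1$, the choice $c=-1$,
$x_0=r$ gives $x_t\equiv r$ and $G=Lr$. If $1<q<2$, the choice $c=1$,
$x_0=qr/(2-q)$ gives $x_{t+1}=-x_t$ and $G=qLr/(2-q)$. In both cases $S\to0$
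as $T\to\infty$ with $\eta$ and $\rho$ fixed, so no smaller coefficient is
valid.
\end{proof}

\end{document}
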